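# Sharp exponents for the gain from parameter tuning in a viscosity algorithm for monotone split common fixed point and variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far, on a fixed problem, tuning the step sizes and weights can raise the polynomial order of convergence of the viscosity subgradient extragradient algorithm of Eslamian, Shehu and Iyiola. Suppose that the residual operators of the fixed point constraints are monotone, the step sizes stay uniformly below their critical values, the viscosity coefficients are $1/(n+1)$, and the contraction constant is less than $1/2$. If some choice of parameters, even a time-varying one, gives the error $O(n^{-s})$ with $0<s\le1$, then every choice bounded away from zero gives the error $O(n^{-s/(4-2s)})$. For cyclically monotone operators the exponent improves to $s/2$. Both exponents are optimal for every $s$. They are attained, up to a logarithmic factor, by systems of three variational inequalities with linear operators in $\ell^2$. For general demimetric mappings no such comparison holds.

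**Key Words and Phrases:** Variational inequality, subgradient extragradient method, viscosity method, split common fixed point problem, rate of convergence, lower bound.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J20, 47J25.

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $F:H\to H$ an operator. We write
$$VI(C,F)=\{x\in C:\ \langle Fx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
The subgradient extragradient method of Censor, Gibali and Reich [2] approximates a point of this set with one projection onto $C$ per iteration. Common solutions of several variational inequalities were studied in [3].

The split common fixed point problem [4] adds constraints in a second space. Let $E$ be a uniformly convex and smooth Banach space with duality mapping $J$. Following Takahashi [17], a mapping $S:E\to E$ with a fixed point is *$\kappa$-demimetric*, where $\kappa<1$, if
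$$\langle x-p,J(x-Sx)\rangle\ge\tfrac{1-\kappa}{2}\|x-Sx\|^2,\qquad x\in E,\ p\in Fix(S).$$

Throughout, $A:H\to E$ is a nonzero bounded linear operator and $f:H\to H$ is a contraction with constant $k\in[0,1)$. For $i=1,\dots,m$:

- $C_i\subset H$ is nonempty, closed and convex;
- $F_i:H\to H$ is monotone and $L_i$-Lipschitz;
- $T_i:H\to H$ is $\mu_i$-demimetric and $S_i:E\to E$ is $\kappa_i$-demimetric.

We assume that the closed convex set
$$\Omega=\Big\{x\in\bigcap_i\big(VI(C_i,F_i)\cap Fix(T_i)\big):\ Ax\in\bigcap_iFix(S_i)\Big\}$$
is nonempty, and we denote by $x^\star$ the fixed point of $P_\Omega f$. Consider the iteration
$$\begin{cases}
z_n=x_n-\sum_i\alpha_n^{(i)}\theta_n^{(i)}A^*J(Ax_n-S_iAx_n),\\
u_n^{(i)}=P_{C_i}(z_n-\lambda_n^{(i)}F_iz_n),\\
U_n^{(i)}=\{x:\langle z_n-\lambda_n^{(i)}F_iz_n-u_n^{(i)},x-u_n^{(i)}\rangle\le0\},\\
v_n^{(i)}=P_{U_n^{(i)}}(z_n-\lambda_n^{(i)}F_iu_n^{(i)}),\\
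w_n^{(i)}=v_n^{(i)}+\frac{1-\mu_i}{3}(T_iv_n^{(i)}-v_n^{(i)}),\qquad w_n=\sum_i\gamma_n^{(i)}w_n^{(i)},\\
x_{n+1}=\beta_nf(x_n)+(1-\beta_n)w_n,
\end{cases}\tag{1.1}$$
where $x_1\in H$, $\beta_n\in(0,1)$, and $(\alpha_n^{(i)})_i$, $(\gamma_n^{(i)})_i$ are probability vectors. Eslamian, Shehu and Iyiola introduced (1.1) with constant step sizes and obtained the following result.

**Theorem 1.1.** ([7]) *Let all $I-T_i$ and $I-S_i$ be demiclosed at zero. Suppose that the step sizes do not depend on $n$ and satisfy $0<\lambda^{(i)}<1/L_i$ and $0<\theta^{(i)}<(1-\kappa_i)/\|A\|^2$. If the weights $\alpha_n^{(i)},\gamma_n^{(i)}$ are bounded away from zero, $\beta_n\to0$ and $\sum\beta_n=\infty$, then $x_n\to x^\star$.*

The statement in [7] allows equality in the bound on $\theta^{(i)}$ and imposes the conditions on $F_i$ only on $C_i$. We have quoted the form that its proof uses.

Theorem 1.1 does not distinguish between admissible parameters, but the experiments in [7] do. From one starting point they report between 8 and 62 iterations depending on $\lambda$, and the smallest step size performs best [7, Table 1 and Remark 4.2]. This raises the question of how much faster a well chosen set of parameters can be than an arbitrary one *on the same problem*.

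The known worst-case rates for anchored and viscosity iterations [1, 5, 11, 15] do not answer it, since they bound residuals uniformly over a class of problems. Asymptotic equivalence theorems (see [13]) compare two processes for one operator, but they transfer convergence and not rates. The closest results that we know are the converse theorems of regularization theory, due to Neubauer [12], to Flemming, Hofmann and Mathé [8], and, for accretive operators, to Plato [14]. For a single linear equation, they show that a rate of convergence forces a regularity property of the solution. We borrow this strategy, and our inequality (3.9) is an analogue of the variational source conditions of [9, 10].

In this paper we answer the question for polynomial rates when the residual operators of the $T_i$ and $S_i$ are monotone. Take $\beta_n=1/(n+1)$ and $k<1/2$, and keep the step sizes uniformly below their critical values. If some tuning stays within $\varepsilon$ of $x^\star$ after $O(\varepsilon^{-a})$ iterations, where $a\ge1$, then every choice allowed by Theorem 1.1 does so after $O(\varepsilon^{-(4a-2)})$ iterations. For cyclically monotone operators, $O(\varepsilon^{-2a})$ iterations suffice. Thus one untuned run gives a lower bound for all tunings. In Section 4 we show that neither exponent can be lowered and that monotonicity cannot be omitted.

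## 2. Preliminaries

We write $N_C$ for the normal cone operator of $C$, and $t_+=\max\{t,0\}$. The letter $K$ denotes positive constants that may change from line to line and never depend on an iteration index.

Let $M_1,\dots,M_{3m}$ be the operators
$$A^*J(I-S_i)A,\qquad F_i+N_{C_i},\qquad I-T_i\qquad(i=1,\dots,m).$$
Then $0\in M_jx^\star$ for all $j$. We consider two hypotheses:

- **(M)** every $M_j$ is monotone;
- **(P)** every $M_j$ is cyclically monotone.

Hypothesis (M) holds when each $S_i$ and $T_i$ is a strict pseudo-contraction of a Hilbert space, a metric projection or a metric resolvent. In particular, it covers the mappings of [7, Theorem 3.2]. Hypothesis (P) holds when the $F_i$ are gradients of convex functions and the $S_i,T_i$ are metric projections, as in the experiments of [7].

The first lemma is standard. It expresses the step of [2] as a hybrid proximal extragradient step in the sense of Solodov and Svaiter [16].

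**Lemma 2.1.** *Let $\lambda>0$, $u=P_C(z-\lambda Fz)$, $U=\{x:\langle z-\lambda Fz-u,x-u\rangle\le0\}$, $v=P_U(z-\lambda Fu)$ and $g=(z-v)/\lambda$. Then $g\in Fu+N_Cu$ and $\|v-u\|\le\lambda\|Fz-Fu\|$. Moreover, for all $p\in H$,*
$$\|z-p\|^2-\|v-p\|^2=2\lambda\langle g,u-p\rangle+\|z-u\|^2-\|v-u\|^2 .$$

*Proof.* The vector $z-\lambda Fz-u$ belongs to $N_Cu$, and $P_U$ subtracts a nonnegative multiple of it. This gives the inclusion. The estimate follows from $u=P_U(z-\lambda Fz)$. The identity follows by expanding the squares around $u$. $\square$

Taking $C=H$ and $p=0$, we see that $I-\lambda F+\lambda^2F^2$ is nonexpansive whenever $F$ is linear and monotone and $\lambda\|F\|\le1$.

**Definition 2.2.** A sequence $\{\beta_n\}\subset(0,1)$ is *regular* if it is nonincreasing, tends to zero, and has finite *index*
$$\Lambda=\limsup_{n\to\infty}\big(\beta_{n+1}^{-1}-\beta_n^{-1}\big).$$

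For example, $1/(n+1)$ has index $1$, and $(n+1)^{-c}$ has index $0$ for $0<c<1$. The next lemma is a form of Chung's lemma [6].

**Lemma 2.3.** *Let $\{\beta_n\}$ be regular with index $\Lambda$, and let $a,r>0$ satisfy $r\Lambda<a$. If $b_n\ge0$ and*
$$b_{n+1}\le(1-2a\beta_n)b_n+K\beta_n^{1+2r}$$
*for large $n$, then $b_n=O(\beta_n^{2r})$.*

*Proof.* Choose $\Lambda_1>\Lambda$ with $r\Lambda_1<a$. For large $n$ we have $2a\beta_n\le1$ and
$$\beta_{n+1}^{2r}\ge\beta_n^{2r}(1+\Lambda_1\beta_n)^{-2r}\ge\beta_n^{2r}(1-2r\Lambda_1\beta_n).$$
Hence the bound $b_n\le K_1\beta_n^{2r}$ passes from $n$ to $n+1$ whenever $2K_1(a-r\Lambda_1)\ge K$. $\square$

The last lemma will give both the upper and the lower estimates in our examples.

**Lemma 2.4.** *Let $e\in\mathbb R^3$ be a unit vector, $B$ a linear operator on $\mathbb R^3$, and $\gamma,\varepsilon>0$. Suppose that the mappings*
$$\Psi_n(X)=e+X-BX-\gamma(\langle X,e\rangle-n\varepsilon)_+\,e,\qquad n\ge0,$$
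*are nonexpansive. Put $X_0=0$ and $X_{n+1}=\Psi_n(X_n)$. Let $q\in\mathbb R^3$ satisfy $\langle q,e\rangle>0$, and let $n\ge1$.*

(i) *If $y\in\mathbb R^3$ and $\langle y,e\rangle\le\varepsilon/2$, then*
$$\Big\|\frac{X_n}{n}-y\Big\|\le\frac{2\|q\|}{n}+\Big(1+\frac{2\|q\|}{\varepsilon}\Big)\frac{\|y\|}{n}+n\|By\|+\|e-y-Bq\|.$$

(ii) *If $Bq=e$, then*
$$\|X_n\|\le2\|q\|\min\Big\{1,\frac{n\varepsilon+1/\gamma}{\langle q,e\rangle}\Big\}.$$

*Proof.* For $n\ge0$ let $t_n\in(0,1]$ be the unique solution of
$$t+\gamma\big(t\langle q,e\rangle-n(\varepsilon-\langle y,e\rangle)\big)_+=1.\tag{2.1}$$
The left side is strictly increasing in $t$ and nonincreasing in $n$, so $\{t_n\}$ is nondecreasing. Also $t_n=1$ for $n\ge2\|q\|/\varepsilon$.

Put $Y_n=ny+t_nq$. By (2.1), $\Psi_n(Y_n)=Y_n+t_ne-BY_n$, and therefore
$$Y_{n+1}-\Psi_n(Y_n)=(t_{n+1}-t_n)q+(1-t_n)y+nBy-t_n(e-y-Bq).$$
By nonexpansiveness, $\|X_n-Y_n\|$ is at most $t_0\|q\|$ plus the sum of the norms of the first $n$ of these vectors. Consequently
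$$\|X_n-ny\|\le2t_n\|q\|+\big(1+2\|q\|/\varepsilon\big)\|y\|+n^2\|By\|+n\|e-y-Bq\|.$$
This proves (i). For (ii), take $y=0$ and note that (2.1) gives $t_n\langle q,e\rangle\le n\varepsilon+1/\gamma$. $\square$

## 3. Algorithm and comparison of convergence rates

By a *run* we mean a sequence generated by (1.1), from any starting point, whose parameters satisfy the following conditions for some $\varrho\in(0,1)$ and all $n$ and $i$:

(i) $\{\beta_n\}$ is regular;

(ii) $0\le\theta_n^{(i)}\|A\|^2\le\varrho(1-\kappa_i)$;

(iii) the $\lambda_n^{(i)}$ are positive and bounded, and $\lambda_n^{(i)}\|F_iz_n-F_iu_n^{(i)}\|\le\varrho\|z_n-u_n^{(i)}\|$.

Condition (iii) holds if $0<\lambda_n^{(i)}\le\varrho/L_i$, and it also allows line searches. Weights may vanish, so cyclic and greedy selection rules are included. The parameters may be chosen with full knowledge of the problem.

A run is *standard* if, in addition, all $\alpha_n^{(i)},\gamma_n^{(i)},\theta_n^{(i)},\lambda_n^{(i)}$ are bounded away from zero. Every sequence in Theorem 1.1 with regular $\{\beta_n\}$ is a standard run.

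**Theorem 3.1.** *Let $0<s\le1$. Assume either* (M) *and put $r=\dfrac{s}{4-2s}$, or* (P) *and put $r=\dfrac s2$. Suppose that some run satisfies*
$$\|x_n-x^\star\|=O(\beta_n^s).$$
*Let $\{x_n'\}$ be any standard run for the same problem and the same $f$, whose viscosity coefficients $\beta_n'$ have an index $\Lambda'$ with $r\Lambda'<1-k$. Then*
$$\|x_n'-x^\star\|=O\big((\beta_n')^{r}\big).$$

*Proof.* Write $p=x^\star$, $h=f(p)-p$, and
$$d_n=\|x_n-p\|,\qquad D_n=\|x_n-p\|^2-\|w_n-p\|^2 .$$
Primes mark the corresponding quantities of the standard run.

**Step 1. One iteration of an arbitrary run.** We omit the index $n$ and put $c_i=(1-\mu_i)/3$. To the operators $A^*J(I-S_i)A$, $F_i+N_{C_i}$ and $I-T_i$ we attach, respectively, the triples $(a_j,y_j,g_j)$ given by
$$\big(\alpha^{(i)}\theta^{(i)},\,x,\,G_i\big),\qquad
\Big(\gamma^{(i)}\lambda^{(i)},\,u^{(i)},\,\frac{z-v^{(i)}}{\lambda^{(i)}}\Big),\qquad
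\big(\gamma^{(i)}c_i,\,v^{(i)},\,v^{(i)}-T_iv^{(i)}\big),$$
where $G_i=A^*J(Ax-S_iAx)$. By Lemma 2.1 and monotonicity,
$$g_j\in M_jy_j,\qquad \langle g_j,y_j-p\rangle\ge0,\qquad 0\le a_j\le K,\qquad x-w=\sum_ja_jg_j .$$

Since $S_i$ is demimetric, condition (ii) gives $\theta^{(i)}\|G_i\|^2\le2\varrho\langle G_i,x-p\rangle$. Put $\Sigma=\sum_i\alpha^{(i)}\theta^{(i)}\langle G_i,x-p\rangle$. By convexity,
$$\|x-z\|^2\le\sum_i\alpha^{(i)}(\theta^{(i)})^2\|G_i\|^2\le2\varrho\Sigma,\qquad
\|x-p\|^2-\|z-p\|^2\ge2(1-\varrho)\Sigma.\tag{3.1}$$
Lemma 2.1 and condition (iii) give $\|z-v^{(i)}\|\le2\|z-u^{(i)}\|$ and
$$\|z-p\|^2-\|v^{(i)}-p\|^2\ge2\langle z-v^{(i)},u^{(i)}-p\rangle+(1-\varrho^2)\|z-u^{(i)}\|^2.\tag{3.2}$$
Since $T_i$ is demimetric, the vector $g=v^{(i)}-T_iv^{(i)}$ satisfies
$$c_i^2\|g\|^2\le\tfrac23c_i\langle g,v^{(i)}-p\rangle,\qquad
\|v^{(i)}-p\|^2-\|w^{(i)}-p\|^2\ge\tfrac43c_i\langle g,v^{(i)}-p\rangle.\tag{3.3}$$

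It follows from (3.1) and (3.2) that $\|y_j-p\|\le Kd$ for all $j$. Moreover, $D\ge\|x-p\|^2-\sum_i\gamma^{(i)}\|w^{(i)}-p\|^2$. Adding (3.1) to the $\gamma^{(i)}$-weighted sums of (3.2) and (3.3), we find that $D\ge0$ and
$$\sum_j\big(a_j\langle g_j,y_j-p\rangle+a_j^2\|g_j\|^2\big)+\sum_i\gamma^{(i)}\big(\|u^{(i)}-x\|^2+\|v^{(i)}-x\|^2\big)\le KD.\tag{3.4}$$
In particular $\|x-w\|^2\le KD$. In the standard run all coefficients are bounded away from zero, so for every $j$,
$$\langle g_j',y_j'-p\rangle+\|g_j'\|^2+\|y_j'-x'\|^2\le KD'.\tag{3.5}$$

**Step 2. An energy inequality.** Since $D_n\ge0$, we have $d_{n+1}\le(1-(1-k)\beta_n)d_n+\beta_n\|h\|$. Hence every run is bounded. Expanding the square gives
$$d_{n+1}^2\le(1-\beta_n)^2(d_n^2-D_n)+2\beta_n(1-\beta_n)\big(kd_n^2+\langle h,w_n-p\rangle\big)+K\beta_n^2 .$$
By Step 1, $2\beta_n\|h\|\,\|w_n-x_n\|\le\frac14D_n+K\beta_n^2$. Thus every run satisfies, for large $n$,
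$$d_{n+1}^2\le\big(1-2(1-k)\beta_n\big)d_n^2+2\beta_n\langle h,x_n-p\rangle-\tfrac12D_n+K\beta_n^2.\tag{3.6}$$

**Step 3. An inequality between the two runs.** Take the triples of iteration $n$ of the first run and of iteration $l$ of the standard run. Monotonicity of $M_j$ gives
$$\langle g_j,y_j'-p\rangle\le\langle g_j,y_j-p\rangle+\langle g_j',y_j'-p\rangle-\langle g_j',y_j-p\rangle .$$
Under (P) the last term can be deleted, by cyclic monotonicity applied to $(y_j,g_j)$, $(y_j',g_j')$ and $(p,0)$. We also have
$$a_j\langle g_j,x_l'-y_j'\rangle\le a_j^2\|g_j\|^2+\|x_l'-y_j'\|^2 .$$
Multiply the first inequality by $a_j$, add the second, and sum over $j$. By (3.4) and (3.5), for all $n$ and $l$,
$$\langle x_n-w_n,x_l'-p\rangle\le K\big(D_n+D_l'+d_n\sqrt{D_l'}\big).\tag{3.7}$$
Under (P) the term $d_n\sqrt{D_l'}$ is absent.

**Step 4. A source inequality.** Let $N$ be large, and put
$$t=\beta_N,\qquad N_1=N+\lceil1/t\rceil,\qquad W=\{N,\dots,N_1-1\}.$$
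For $n\in W$, regularity gives $t/(\Lambda+2)\le\beta_n\le t$. Hence $b=\sum_{n\in W}\beta_n$ lies in $[1/(\Lambda+2),2]$.

By assumption, $d_n\le Kt^s$ for all $n\ge N$. Summing (3.6) over $W$ yields
$$\sum_{n\in W}D_n\le K(t^{2s}+t^s+t)\le Kt^s .$$
Next we sum the identities
$$x_{n+1}-x_n=\beta_n(f(x_n)-x_n)-(1-\beta_n)(x_n-w_n)$$
over $W$. Since $\|f(x_n)-x_n-h\|\le2d_n$ and $\|x_{N_1}-x_N\|\le Kt^s$, we obtain
$$\Big\|bh-\sum_{n\in W}(1-\beta_n)(x_n-w_n)\Big\|\le Kt^s .$$
Take the inner product with $x_l'-p$, which is bounded in $l$, and apply (3.7). As $W$ has at most $2/t$ elements,
$$\langle h,x_l'-p\rangle\le K\big(t^s+t^{-1}D_l'+t^{s-1}\sqrt{D_l'}\big),\tag{3.8}$$
again without the last term under (P).

Now $t^{s-1}\sqrt{D_l'}\le t^s+t^{s-2}D_l'$ and $t^{-1}\le t^{s-2}$. Put $\nu=2-s$ in case (M) and $\nu=1$ in case (P), so that $2r=s/\nu\le1$. Then (3.8) gives a constant $K_0$ such that
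$$\langle h,x_l'-p\rangle\le K_0\big(t^s+t^{-\nu}D_l'\big)\qquad\text{for all }l.\tag{3.9}$$
So far $t$ is one of the numbers $\beta_N$. Since $\beta_N\to0$ and $\beta_{N+1}/\beta_N\to1$, we may enlarge $K_0$ so that (3.9) holds for all sufficiently small $t>0$.

**Step 5. Conclusion.** For large $l$, choose $t=(4K_0\beta_l')^{1/\nu}$ in (3.9), and insert the result into (3.6) for the standard run. The terms containing $D_l'$ cancel, and we obtain
$$(d_{l+1}')^2\le\big(1-2(1-k)\beta_l'\big)(d_l')^2+K(\beta_l')^{1+2r}.$$
Lemma 2.3 completes the proof. $\square$

The theorem can be read as a lower bound. Define the *order* of a run by
$$\liminf_{n\to\infty}\frac{\log(1/\|x_n-x^\star\|)}{\log n}.$$

**Corollary 3.2.** *Consider runs with $\beta_n=1/(n+1)$, and suppose that one standard run has order $r_0<\min\{\frac12,1-k\}$. Then every run for the same problem and the same $f$ has order at most $\dfrac{4r_0}{1+2r_0}$ under* (M)*, and at most $2r_0$ under* (P).

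*Proof.* The stated bounds are less than $1$. If a run had a larger order, Theorem 3.1 would apply with $s$ slightly above the bound. The corresponding $r$ would lie in $(r_0,1-k)$, a contradiction. $\square$

**Remark 3.3.**

(1) We always have $\beta_n\|h\|\le d_n+d_{n+1}$. Thus $s\le1$ is no restriction unless $f(x^\star)=x^\star$.

(2) Some condition such as $r\Lambda'<1-k$ is needed. If all $M_j$ vanish, $f(x)=kx$ and $\beta_n=1/(n+1)$, then the run from $0$ is stationary, while every other run has order $1-k$.

## 4. Extremal examples

We now show that both exponents in Theorem 3.1 are optimal, and that an arbitrarily small change of one step size can produce the whole loss.

**Theorem 4.1.** *Let $0<s\le1$, and let $r=s/(4-2s)$ (case* M*) or $r=s/2$ (case* P*). There exist linear monotone operators $F_1,F_2$ of norm at most $1$ on $H=\ell^2$, self-adjoint in case* P*, a closed convex set $Q\subset H$ and a point $\bar u\in H$ with the following property. In* (1.1) *take*
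$$m=3,\quad C_1=C_2=E=H,\quad C_3=Q,\quad F_3=0,\quad A=S_i=T_i=I,$$
$$f\equiv\bar u,\qquad\beta_n=\tfrac1{n+1},\qquad\gamma_n^{(i)}=\tfrac13,\qquad\lambda_n^{(i)}=\lambda_i\in(0,1).$$
*Then $\Omega=\{0\}$, and for every starting point:*

(a) *if $\lambda_1=\lambda_2$, then $\|x_n\|=O(n^{-s})$;*

(b) *if $\lambda_1\ne\lambda_2$, then there are $c,K>0$ such that, for all large $n$,*
$$c\,n^{-r}(\log n)^{-3}\le\|x_n\|\le Kn^{-r}.$$

*Proof.* **Construction.** Put $e_1=(1,0)\in\mathbb R^2$ and
$$R=\begin{pmatrix}0&1\\-1&1\end{pmatrix},\ \ j=2\quad\text{in case M};\qquad R=I,\ \ j=1\quad\text{in case P}.$$
In both cases $R$ is monotone, $\|R\|\le2$, and $R^{-1}e_1$ has first coordinate $1$ and norm at most $\sqrt2$. In case M we also have $\langle Re_1,e_1\rangle=0$. Put $\nu=s+j(1-s)$, so that $r=s/(2\nu)$.

We realize $H$ as the Hilbert sum of copies of $\mathbb R^3=\mathbb R^2\times\mathbb R$ indexed by the integers $l\ge20$. Let $x^{[l]}$ denote the $l$-th block of $x$, and let $e=(e_1,0)$. In block $l$ we use the numbers
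$$\varepsilon=2^{-ls},\qquad\sigma=\frac{2^{-l(1-s)}}{l},\qquad\eta=\frac{\sqrt\varepsilon}{l}$$
and the linear maps $\Pi_1,\Pi_2:\mathbb R^3\to\mathbb R^2$ given by
$$\Pi_1(\xi,\zeta)=\xi+\eta\zeta e_1,\qquad\Pi_2(\xi,\zeta)=\xi-\eta\zeta e_1 .$$
Let $F_i$ act on block $l$ as $\sigma\Pi_i^*R\,\Pi_i$, and put
$$Q=\{x:\ \langle x^{[l]},e\rangle\le l^{-2}2^{-ls}\ \text{ for all }l\},\qquad\bar u^{[l]}=l^{-2}e .$$
The operators $F_1,F_2$ are monotone, have norm at most $1/5$, and are self-adjoint in case P. Since $\Pi_i^*R$ is injective and $\ker\Pi_1\cap\ker\Pi_2=\{0\}$, we have $\Omega=\{0\}$.

**Reduction to one block.** Put $B_i=\lambda_iF_i-\lambda_i^2F_i^2$ and $\gamma=1/3$. The algorithm becomes
$$(n+1)x_{n+1}=\bar u+n\Phi x_n,\qquad\Phi=I-\gamma(B_1+B_2+I-P_Q).\tag{4.1}$$
The estimates below use only $0<\gamma\le1/3$. Their constants may depend on $\gamma,\lambda_1,\lambda_2$, but not on $l$ or $n$.

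The mapping $\Phi$ is a convex combination of the nonexpansive mappings $I$, $I-B_1$, $I-B_2$ and $P_Q$. Hence two solutions of (4.1) differ by $O(1/n)$. As $s\le1$ and $r\le1/2$, we may assume that $x_1=\bar u$.

Fix $l$ and put $X_n=nl^2x_n^{[l]}$. This is the sequence of Lemma 2.4, with $B$ the restriction of $\gamma(B_1+B_2)$ to block $l$. The mappings $\Psi_n$ are nonexpansive for the same reason as $\Phi$.

To compute $B$, note that $\Pi_i\Pi_i^*=\Delta:=\operatorname{diag}(1+\eta^2,1)$. Thus $B_i$ acts on the block as $\sigma\Pi_i^*R_i\Pi_i$, where
$$R_i=\lambda_iR(I-\sigma\lambda_i\Delta R).$$
With $R_\pm=\gamma(R_1\pm R_2)$ we obtain
$$B(\xi,\zeta)=\sigma\big(R_+\xi+\eta\zeta R_-e_1,\ \ \eta\langle e_1,R_-\xi+\eta\zeta R_+e_1\rangle\big).\tag{4.2}$$
Whenever $R_+$ is invertible, we put
$$q=(\sigma^{-1}R_+^{-1}e_1,\,0),\qquad\tau=\langle e_1,R_-R_+^{-1}e_1\rangle,$$
so that $Bq=(e_1,\eta\tau)$.

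**Proof of (a).** Here $R_-=0$. Since $\|\sigma\lambda_1\Delta R\|\le1/5$, the matrix $R_+$ is invertible, and the vector
$$2\gamma\lambda_1R_+^{-1}e_1=(I-\sigma\lambda_1\Delta R)^{-1}R^{-1}e_1$$
lies within $\sqrt2/4$ of $R^{-1}e_1$. Its first coordinate is therefore at least $1/2$, and its norm is at most $2$. Hence
$$Bq=e,\qquad\|q\|\le K/\sigma,\qquad\|q\|\le4\langle q,e\rangle .$$
Lemma 2.4(ii) gives
$$\|X_n\|\le K\min\{\sigma^{-1},\,n\varepsilon+1\}\le K\big(1+\sigma^{-s}(n\varepsilon)^{1-s}\big)=K(1+l^sn^{1-s}).$$
Thus $\|x_n^{[l]}\|\le Kl^{-1}n^{-s}$. Summing the squares over $l$ proves (a).

**Proof of (b).** The upper bound follows from (a) and Theorem 3.1, with $k=0$ and $\Lambda'=1$.

For the lower bound let $l\to\infty$. Then $\sigma\to0$ and $R_\pm=\gamma(\lambda_1\pm\lambda_2)R+O(\sigma)$. For large $l$, therefore, $R_+$ is invertible, $\langle q,e\rangle>0$ and $\|q\|\le K/\sigma$. Moreover,
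$$\tau\to\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2}\ne0 .$$
Put
$$y=\eta\tau\,\big(\eta R_+^{-1}R_-e_1,\ -1\big).$$
Then
$$|\tau|\eta\le\|y\|\le K\eta,\qquad\|e-y-Bq\|\le K\eta^2,\qquad\langle y,e\rangle\le K\eta^2=K\varepsilon/l^2 .$$
In particular $\langle y,e\rangle\le\varepsilon/2$ for large $l$. By (4.2),
$$By=\big(0,\ -\sigma\eta^3\tau\,\langle e_1,(R_+-R_-R_+^{-1}R_-)e_1\rangle\big).$$
The matrix $R_+-R_-R_+^{-1}R_-$ is a fixed multiple of $R$ plus $O(\sigma)$. The inner product above is therefore $O(1)$ in case P. It is $O(\sigma)$ in case M, because $\langle Re_1,e_1\rangle=0$. In both cases
$$\|By\|\le K\sigma^j\eta^3 .$$

Let
$$n_l=\frac{l}{\sigma^j\varepsilon}=l^{1+j}2^{l\nu}.$$
These numbers increase to infinity, and $n_{l+1}\le5n_l$. Given a large $n$, choose $l$ with $n_l\le n<n_{l+1}$. Then $n\sigma\varepsilon\ge l$ and $n\sigma^j\eta^2\le5/l$. Lemma 2.4(i) yields
$$\Big\|\frac{X_n}{n}-y\Big\|\le K\eta\Big(\frac1{n\sigma\eta}+\frac1{n\sigma\varepsilon}+n\sigma^j\eta^2+\eta\Big)\le K\eta\Big(\sqrt\varepsilon+\frac6l+\eta\Big)=o(\eta).$$
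Hence there is $c>0$ such that, for all large $n$,
$$\|x_n\|\ge\|x_n^{[l]}\|=\frac{\|X_n\|}{nl^2}\ge c\,l^{-3}2^{-ls/2}.$$
Finally, $n\ge2^{l\nu}$ and $\nu\ge1$ give $2^{-ls/2}\ge n^{-r}$ and $l\le\log_2n$. This proves (b). $\square$

The experiments in [7] use one common step size for all the variational inequalities. The full gap already occurs in that setting, and any prescribed value can be the only good one.

**Corollary 4.2.** *Let $s$ and $r$ be as in Theorem 4.1, and let $\lambda_0\in(0,1)$. There is a problem in $\ell^2$ with $m=3$, $L_i=1$ and $\Omega=\{0\}$, satisfying* (M) *in case* M *and* (P) *in case* P*, with the following property. For suitable constant weights, a constant $f$, $\beta_n=1/(n+1)$ and a common step size $\lambda\in(0,1)$, the estimate in* (a) *holds if $\lambda=\lambda_0$, and the estimates in* (b) *hold for every $\lambda\ne\lambda_0$.*

*Proof.* In the problem of Theorem 4.1, put $T_2=I-\lambda_0F_2+\lambda_0^2F_2^2$. This mapping is linear and nonexpansive, so we may take $\mu_2=0$. It is self-adjoint in case P, and $Fix(T_2)=\ker F_2$. Now replace the operator of the second variational inequality by zero, and use the weights $(\frac15,\frac35,\frac15)$. The algorithm becomes (4.1) with $\gamma=1/5$, $\lambda_1=\lambda$ and $\lambda_2=\lambda_0$, so the preceding proof applies. $\square$

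Without (M), the hypotheses of Theorem 1.1 place no limit on the gain from tuning, even in the plane.

**Example 4.3.** Let $\{\omega_n\}$ decrease strictly to $0$, as slowly as we please. Choose a continuous nondecreasing function $\varphi:(0,\infty)\to(0,1]$ with $\varphi(\omega_n)=n^{-2}$. For $x=(\xi,\zeta)\in\mathbb R^2\setminus\{0\}$ put
$$\chi(x)=\max\Big\{\varphi(\|x\|),\ 1-\frac{|\zeta|}{\varphi(\|x\|)}\Big\},\qquad T_1x=(1-\chi(x))x,$$
and let $\chi(0)=1$ and $T_10=0$. Since $0<\chi\le1$, the mapping $T_1$ is continuous and $(-1)$-demimetric, with $Fix(T_1)=\{0\}$.

Take $m=1$, $H=E=C_1=\mathbb R^2$, $F_1=0$, $A=I$ and $S_1(\xi,\zeta)=(\xi,0)$, with $\kappa_1=-1$. Let $f\equiv(1,1)$, $x_1=0$ and $\beta_n=1/(n+1)$. Theorem 1.1 applies for every $\theta\in(0,2)$, and $x^\star=0$. Writing $x_n=(\xi_n,\zeta_n)$, we have
$$z_n=(\xi_n,(1-\theta)\zeta_n),\qquad(n+1)x_{n+1}=(1,1)+n\big(1-\tfrac23\chi(z_n)\big)z_n .$$

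If $\theta=1$, then $\chi(z_n)=1$ for all $n$, and hence $\|x_n\|=O(1/n)$.

If $\theta<1$, then $\zeta_n\ge1/n$ for $n\ge2$. Suppose that $\|x_n\|\le\omega_n$ for all large $n$. Then eventually $\varphi(\|z_n\|)\le n^{-2}\le(1-\theta)\zeta_n$, so $\chi(z_n)\le n^{-2}$. It follows that $(n+1)\xi_{n+1}\ge n\xi_n+\frac12$ for large $n$, which contradicts $x_n\to0$. Therefore $\|x_n\|>\omega_n$ for infinitely many $n$.

TABLE 1. Iterations after which every standard run stays within $\varepsilon$ of $x^\star$, given that some run needs $O(\varepsilon^{-a})$ with $a\ge1$. Here $\beta_n=1/(n+1)$ and $k<1/2$.

| Hypothesis | Iterations | Optimality |
|---|---|---|
| (P) | $O(\varepsilon^{-2a})$ | Theorem 4.1, case P |
| (M) | $O(\varepsilon^{-(4a-2)})$ | Theorem 4.1, case M |
| Only those of Theorem 1.1 | no general bound | Example 4.3 |

**Remark 4.4.**

(1) In Theorem 4.1, unequal step sizes tilt the kernel of $\lambda_1F_1+\lambda_2F_2$ in case M, so that it is no longer orthogonal to $\bar u$. Only the second order terms $\lambda_i^2F_i^2$ damp the error in that direction. This is the source of the additional factor $\sigma$ in the bound for $\|By\|$, and hence of the difference between the two exponents.

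(2) The examples establish the optimality of the exponents in infinite dimension. They do not decide whether the factor $(\log n)^3$ can be removed, or what the optimal exponent is for a single variational inequality without fixed point constraints.

## References

[1] R.I. Boţ, E. Chenchene, *Extra-gradient method with flexible anchoring: strong convergence and fast residual decay*, arXiv:2410.14369.

[2] Y. Censor, A. Gibali, S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., **148**(2011), 318-335.

[3] Y. Censor, A. Gibali, S. Reich, S. Sabach, *Common solutions to variational inequalities*, Set-Valued Var. Anal., **20**(2012), 229-247.

[4] Y. Censor, A. Segal, *The split common fixed point problem for directed operators*, J. Convex Anal., **16**(2009), 587-600.

[5] Z. Chen, *A unifying view of anchoring via operator-side Tikhonov regularization*, arXiv:2605.30905.

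[6] K.L. Chung, *On a stochastic approximation method*, Ann. Math. Statist., **25**(1954), 463-483.

[7] M. Eslamian, Y. Shehu, O.S. Iyiola, *A novel iterative algorithm with convergence analysis for split common fixed points and variational inequality problems*, Fixed Point Theory, **22**(2021), no. 1, 123-140.

[8] J. Flemming, B. Hofmann, P. Mathé, *Sharp converse results for the regularization error using distance functions*, Inverse Problems, **27**(2011), 025006.

[9] B. Hofmann, B. Kaltenbacher, C. Pöschl, O. Scherzer, *A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators*, Inverse Problems, **23**(2007), 987-1010.

[10] B. Hofmann, B. Kaltenbacher, E. Resmerita, *Lavrentiev's regularization method in Hilbert spaces revisited*, Inverse Probl. Imaging, **10**(2016), 741-764.

[11] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15**(2021), 405-418.

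[12] A. Neubauer, *On converse and saturation results for Tikhonov regularization of linear ill-posed problems*, SIAM J. Numer. Anal., **34**(1997), 517-527.

[13] J. Peypouquet, S. Sorin, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, J. Convex Anal., **17**(2010), 1113-1163.

[14] R. Plato, *Converse results, saturation and quasi-optimality for Lavrentiev regularization of accretive problems*, SIAM J. Numer. Anal., **55**(2017), 1315-1329.

[15] S. Sabach, S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27**(2017), 640-660.

[16] M.V. Solodov, B.F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., **7**(1999), 323-345.

[17] W. Takahashi, *The split common fixed point problem and the shrinking projection method in Banach spaces*, J. Convex Anal., **24**(2017), no. 3, 1015-1028.
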